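# Stitching for All Goals at Once: One Policy Can Nearly Attain Every Temporal Distance That a Successor Measure Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal distances are often learned from successor measures, which record how frequently a behavior uses each state and action. A successor measure does not record how those steps are joined into trajectories, and the best way to join them depends on the goal. We show that this dependence is very weak. In any Markov decision process with $n$ states, every successor measure is realized by one policy whose temporal distance to **each of the $2^n$ goal regions** is within $(2+o(1))\log\log n$ of the best attainable with that measure. The bound does not depend on the horizon or the number of actions, and it makes no assumption on the dynamics. The policy is never told the goal, remembers a single state, and is computed by a linear program. The usual Markov policy with the same measure can lose $\log n$. We also prove that a loss of $(1-o(1))\log\log n$ is unavoidable, so the price of stitching for all goals at once is $\Theta(\log\log n)$.

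## 1 Introduction

A first course on Markov decision processes teaches that memory is unnecessary. Any policy can be replaced by a Markov policy that uses every state and action equally often, and that therefore earns the same return for every reward (Puterman, 1994). For reaching goals, this replacement can be disastrous. An agent that walks to the end of a corridor and back takes one step in each direction from every cell. Its Markov replacement is a random walk, which rarely gets to the end.

The successor distance of Myers et al. (2024) measures this effect. It is the negative logarithm of the discounted probability of reaching a goal. For Markov behavior it can be read off from successor measures, and its triangle inequality supports *stitching*: joining pieces of experience into trajectories that were never observed. The optimal distance, however, chooses a new policy for every goal. This leaves a basic question open. A successor measure can be stitched in one way for one goal and in another way for the next. How much of this can a single behavior achieve?

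There are reasons to expect very little. Goals in applications are usually regions, there are exponentially many regions, and they compete for the same transitions. Under stochastic dynamics the agent cannot even choose a path. The tree embeddings that handle the analogous question on undirected graphs therefore do not apply directly.

Our approach is to condition the policy on a state it has come from, which we call its *anchor*. From time to time the policy moves the anchor to its current position. The anchors form a Markov chain that can take long steps, and we choose this chain so that it conducts well toward every region.

The main contribution is a theorem that one anchored policy attains all the distances a successor measure allows, up to an additive $O(\log\log n)$, together with a lower bound of the same order. In terms of probabilities, the loss falls from a factor of $n$ to a polylogarithmic factor. The successor measure is preserved exactly, so no expected return or expected cost changes. We also show that the policy can be learned from offline trajectories.

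## 2 Related Work

The result connects temporal distances with the rounding of network flows.

### 2.1 Temporal distances

Contrastive learning estimates ratios of successor measures (Eysenbach et al., 2022), and quasimetric architectures impose the triangle inequality on value functions (Wang et al., 2023). Myers et al. (2024) combine these ideas in stochastic environments. Later work studies generalization to distant goals and recovery of optimal distances (Myers et al., 2025a,b). These methods produce a policy that is given its goal. We ask what is attainable without that input.

### 2.2 Policies with memory

Mutti et al. (2022) show that exploring within a single trajectory requires memory and is NP-hard to optimize. Blum et al. (2007) approximate discounted one-time rewards on undirected graphs, as a deterministic model of planning in MDPs. For submodular rewards in MDPs of horizon $H$, Rohwedder and Zenklusen (2026) obtain an $O(\log H)$ approximation in quasi-polynomial time, with a trade-off between ratio and running time. Each of these optimizes a specified objective, whereas we require one policy to compete with a different optimum for every region.

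Memory is also used to accelerate random walks, through lifting (Chen et al., 1999) and steering (Bukh and Dubroff, 2026). An anchored policy is a lift in the first sense, and its segments are options (Sutton et al., 1999).

### 2.3 Rounding flows on graphs

The closest earlier result concerns undirected graphs. Combining the tree decompositions of Räcke (2008) with the group Steiner rounding of Garg et al. (2000) gives a random subgraph that connects the root to every vertex set with polylogarithmic loss; see Chalermsook et al. (2015) for a use of this combination. Halperin et al. (2007) show that a nearly logarithmic loss is needed for sets, already on trees. Our upper bound holds for arbitrary directed, stochastic dynamics, and our lower bound holds for single states.

Several steps of our proof are borrowed. Passing from congestion to distances by duality follows Räcke (2008). The random radii come from Fakcharoenphol et al. (2004), and sampling at geometric densities from Bourgain (1985). Lemma 3 is a stochastic counterpart of the isolating-cut argument of Dahlhaus et al. (1994). The energy identity in Lemma 2 is standard for nonreversible chains (Gaudillière and Landim, 2014). The new step is to carry out the decomposition using only one-sided bounds on expected drift, which is all that an MDP supplies.

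## 3 One policy for all goals

This section defines the benchmark and states the main results. Section 4 constructs the policy.

### 3.1 Preliminaries

Fix a controlled Markov process with a set $\mathcal S$ of $n$ states, a finite action set $\mathcal A$, dynamics $P$, a start state $s_0$ and a discount $\gamma\in(0,1)$. Policies may be randomized and may depend on the history. The (unnormalized) **successor measure** of $\pi$ is
$$x^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr{}^\pi(s_t=s,\ a_t=a).$$
For a region $B\subseteq\mathcal S$ with first hitting time $H_B$, let
$$q^\pi(B)=\mathbb E^\pi[\gamma^{H_B}],\qquad d^\pi(B)=-\log q^\pi(B).$$
Logarithms are natural unless marked. By the hitting-time lemma of Myers et al. (2024), their successor distance is $d_{\rm SD}(s_0,g)=\min_\pi d^\pi(\{g\})$.

We treat discounting as termination. Add a state $\bot$ and put $\bar{\mathcal S}=\mathcal S\cup\{\bot\}$. For $s,s'\in\mathcal S$ define
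$$Q(s'\mid s,a)=\gamma P(s'\mid s,a),\qquad Q(\bot\mid s,a)=1-\gamma.$$
The state $\bot$ has one action, which leads to $s_0$. An *episode* starts at $\bot$ and ends on returning there. Then $x^\pi$ gives the expected counts in an episode, with $x^\pi(\bot)=1$, and $q^\pi(B)$ is the probability that the episode visits $B$. We write $x(s)=\sum_a x(s,a)$.

The **drift** of $f:\bar{\mathcal S}\to\mathbb R$ is
$$\Delta f(s,a)=\sum_{s'}Q(s'\mid s,a)f(s')-f(s).$$
Call $x\ge0$ **balanced** if $x(\bot)=1$ and $\langle x,\Delta f\rangle=0$ for all $f$. These are the usual flow equations, so the balanced vectors are exactly the successor measures (Puterman, 1994). For balanced $x$, define the seminorm
$$\|f\|_x=\langle x,(\Delta f)_+\rangle=\langle x,(\Delta f)_-\rangle=\tfrac12\langle x,|\Delta f|\rangle .$$

### 3.2 The stitched distance

> **Definition 1.** The **stitched distance** to $B$ under a successor measure $x$ is
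> $$d_x(B)=\inf\{d^\pi(B):x^\pi=x\}.$$

This is the best distance obtainable by rearranging the steps of $x$ with $B$ in mind. Minimizing over $x$ recovers the successor distance: $d_{\rm SD}(s_0,g)=\min_x d_x(\{g\})$.

**Two first attempts.** The Markov policy $\pi(a\mid s)=x(s,a)/x(s)$ has the right measure, but its distance can exceed $d_x$ by $\log n-o(1)$ (Appendix G). Alternatively, one can draw a state $g$ uniformly and use the best rearrangement for $g$. A union bound over $g\in B$ then guarantees a loss of $\log n$ for every region. To do substantially better, one trajectory must serve many goals.

**Cut interpretation.** We control the stitched distance through the quantity
$$\kappa_x(B)=\inf\{\|f\|_x:\ f(\bot)=0,\ f\ge1\text{ on }B\}.$$
A trajectory that reaches $B$ must raise $f$ by at least one, and $\|f\|_x$ is the total upward drift that $x$ provides. Thus $f$ plays the role of a cut.

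### 3.3 Theoretical results

We first record that these cuts constrain every policy.

**Lemma 1.** *If $x^{\pi'}\le Cx$ with $C\ge1$, then $q^{\pi'}(B)\le C\kappa_x(B)$ for every $B$.*

The proof is in Appendix A. The main theorem says that one policy nearly meets all of these constraints. Throughout, let
$$L=\lfloor\log_2n\rfloor+1,\qquad \alpha=720L(1+\log L),\qquad \Lambda=4L\alpha .$$
Thus $\Lambda=O(\log^2n\,\log\log n)$ and $\log\Lambda=(2+o(1))\log\log n$.

> **Theorem 1.** For every successor measure $x$ there is a policy $\pi$ with $x^\pi=x$ such that
> $$d_x(B)\le d^\pi(B)\le d_x(B)+\log\Lambda\qquad\text{for all }B\subseteq\mathcal S.$$
> More generally, for every policy $\pi'$ with $x^{\pi'}\le Cx$, where $C\geq1$,
> $$q^{\pi'}(B)\le C\Lambda\,q^\pi(B)\qquad\text{for all }B\subseteq\mathcal S.$$
> The memory of $\pi$ is one element of $\bar{\mathcal S}$, and $\pi$ is obtained from a linear program of size polynomial in $n$ and $|\mathcal A|$.

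The proof is in Appendix D. The second inequality is a change of measure. A bound on ratios of visit counts ordinarily transfers only additive quantities from one policy to another. For this particular $\pi$ it also transfers every hitting probability, with no factor of the horizon.

The order of the loss cannot be improved.

> **Theorem 2.** For infinitely many $n$ there is a discounted process with $n$ states and two actions, and a successor measure $x$, with the following property. For every policy $\pi$, whatever its successor measure, some state $g$ satisfies
> $$d_x(\{g\})\le\log15\qquad\text{and}\qquad d^\pi(\{g\})\ge\log\log n-\log\log\log n-O(1).$$

Section 5 describes the instance, and Appendix F gives the proof.

## 4 Using the Stitched Distance for RL

The construction has two parts. Section 4.1 describes the policies we can run. Section 4.2 gives a certificate of polynomial size that covers all regions. Section 4.3 joins them in one linear program. Lemmas 2–5 hold for any kernel $Q$ on $\bar{\mathcal S}$ and any $x$ balanced for it, which will let us apply them to empirical data.

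### 4.1 Building block: anchored policies

A **decomposition** of $x$ consists of vectors $y^u\ge0$ for $u\in\bar{\mathcal S}$ and numbers $W_{uv}\ge0$ for $u\ne v$ such that
$$\sum_u y^u=x,\qquad \langle y^u,\Delta f\rangle=\sum_{v\ne u}W_{uv}\bigl(f(v)-f(u)\bigr)\quad\text{for all }u,f.\tag{1}$$
The piece $y^u$ starts at $u$ and delivers mass $W_{uv}$ to each $v$. We set $W_{uu}=0$.

> **Algorithm 1: Anchored policy**
> 1. Draw the initial anchor $u$ with probability $y^u(\bot)$.
> 2. In state $s$, take action $a$ with probability $y^u(s,a)/y^u(s)$.
> 3. On arriving at $v\ne u$, move the anchor to $v$ with probability $W_{uv}/(W_{uv}+y^u(v))$.
> 4. Return to step 2.

**Lemma 2.** *The anchored policy satisfies $x^\pi\le x$. For every $B\subseteq\mathcal S$ there is a function $h$, equal to $0$ at $\bot$ and to $1$ on $B$, such that*
$$q^\pi(B)\ge\tfrac12\sum_{u,v}W_{uv}\bigl(h(u)-h(v)\bigr)^2.$$

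The proof is in Appendix B.

### 4.2 Waypoint schemes

We need to turn any function $h$ of small energy into a small cut. A **waypoint scheme** consists of numbers $J_s(u,v,\ell)\ge0$ and functions $\psi_{uv}:\bar{\mathcal S}\to\mathbb R$, where $s\in\mathcal S$, $u\ne v\in\bar{\mathcal S}$ and $\ell\in\{1,\dots,L\}$. They must satisfy
$$\begin{aligned}
&\sum_{u,v,\ell}J_s(u,v,\ell)\bigl(f(u)-f(v)\bigr)=f(s)-f(\bot)\quad\text{for all }f,\\
&\sum_{u,v,\ell}\ell\,J_s(u,v,\ell)\le L,\qquad
\psi_{uv}(s)\ge\sum_\ell \frac{J_s(u,v,\ell)}{\ell},\qquad \psi_{uv}(\bot)=0.
\end{aligned}\tag{2}$$
One can think of $J_s$ as a random sequence of waypoints from $s$ to $\bot$, whose hops carry lengths $\ell$ that sum to at most $L$. The agent does not follow these sequences. They serve only as a certificate.

The cost of a scheme is measured by the seminorms $\|\psi_{uv}\|_x$. Our tool for bounding them concerns the margin by which one function in a family lies below all the others.

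**Lemma 3.** *Let $(g_i)$ be a finite family of at least two functions with $\Delta g_i\le c$, where $c$ is a function of $(s,a)$. Let $m_i=(\min_{j\ne i}g_j-g_i)_+$. Then $\sum_i\|m_i\|_x\le2\langle x,c\rangle$.*

The bound does not grow with the size of the family. Applying it to families indexed by pairs of waypoints gives the key estimate.

**Lemma 4.** *Suppose functions $(\phi_u)_{u\in\bar{\mathcal S}}$ satisfy $\phi_u(u)=0$, $\phi_u(v)>0$ for $v\ne u$, and $\Delta\phi_u\le c$. Let $D(u,v)=\min_w[\phi_u(w)+\phi_v(w)]$. Then some waypoint scheme satisfies*
$$\sum_{u\ne v}D(u,v)\,\|\psi_{uv}\|_x\le\alpha\langle x,c\rangle .$$

Both lemmas are proved in Appendix C.

### 4.3 Policy extraction

A hop between $u$ and $v$ is paid for by flows from $u$ and from $v$ that end at a common state $w$. Introduce variables $z_{uvw}\ge0$ for $u\ne v$, and require
$$\|\psi_{uv}\|_x\le\sum_w z_{uvw},\qquad
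\sum_{v\ne u}(z_{uvw}+z_{vuw})\le\alpha W_{uw}\quad(u\ne w).\tag{3}$$
The identities in (1) and (2) need only be imposed on indicator functions, and the seminorm is a sum of positive parts. So (1)–(3) form a linear program with $O(n^3(|\mathcal A|+L))$ variables and constraints.

**Lemma 5.** *The program (1)–(3) is feasible. For any solution, the anchored policy satisfies $q^\pi(B)\ge\kappa_x(B)/\Lambda$ for all $B$.*

This is the policy of Theorem 1.

### 4.4 Offline data and one-time rewards

The dynamics need not be known. Suppose we have $N$ independent episodes from an unknown, possibly history-dependent policy $\beta$. Solve (1)–(3) with the empirical counts and the empirical kernel, and call the resulting policy $\hat\pi$. It may act arbitrarily wherever Algorithm 1 is undefined.

**Corollary 1.** *There is a random variable $\varepsilon\ge0$ with $\mathbb E\varepsilon\le\frac{2n}{1-\gamma}\sqrt{|\mathcal A|/N}$ such that, simultaneously for all $B$, all $C\ge1$ and all $\pi'$ with $x^{\pi'}\le Cx^\beta$,*
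$$q^{\hat\pi}(B)\ge\frac{q^{\pi'}(B)}{C\Lambda}-2\varepsilon .$$

When the dynamics are known, we can also optimize over $x$.

**Corollary 2.** *Given a reward $r(s,a)$ and regions $B_1,\dots,B_k$ with one-time prizes $b_i\ge0$, all data being rational, one can compute in polynomial time a policy $\pi$ such that, for every $\pi'$,*
$$\langle r,x^\pi\rangle+\sum_i b_i\,q^\pi(B_i)\ \ge\ \langle r,x^{\pi'}\rangle+\frac1\Lambda\sum_i b_i\,q^{\pi'}(B_i).$$

The proofs are in Appendix E.

## 5 A Hard Instance

Theorem 2 uses a tree of depth $k$ whose top node is $s_0$. Each internal node has $2m$ children, where $m=2k^4$, divided into two halves of size $m$. The action selects a half. With probability $1/(2m+1)$ the agent moves to the parent, and otherwise it moves to a uniformly random child in the selected half. A leaf always returns to its parent. The parent of $s_0$ is an absorbing sink. The measure $x$ is that of the uniformly random policy, and $\gamma$ is close to one.

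An agent with one leaf in mind can lean toward it until it arrives, and lean away afterward. It succeeds with constant probability while increasing expected counts by at most a constant factor.

An agent that wants all the leaves cannot control how its visits are spread within a half. The imbalance accumulates over the $k$ levels, as in a critical branching process. In expectation the agent reaches at most a $2/k$ fraction of the leaves.

## 6 Conclusion

A successor measure determines a best temporal distance to every region, and one policy attains all of these distances up to an additive error whose worst-case order is $\log\log n$. The goal therefore matters mainly in choosing which transitions to use. Once their frequencies are fixed, one way of joining them is nearly optimal for every goal, and it needs only one state of memory.

**Limitations.** The results concern finite state spaces and a fixed start state, and we report no experiments. The numerical constant is not optimized, so $\Lambda<n$ only once $n$ is in the millions. The optimal coefficient of $\log\log n$ lies between $1$ and $2$, and we have not determined it.

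## A Proof of Lemma 1

Let $f(\bot)=0$ and $f\ge1$ on $B$. Run an episode $X_0=\bot,X_1,\dots$ under $\pi'$, with actions $A_t$. Let $\tau$ be the first positive time at which it is in $B\cup\{\bot\}$. Since $\mathbb E\tau<\infty$, optional stopping gives
$$q^{\pi'}(B)\le\mathbb Ef(X_\tau)=\mathbb E\sum_{t<\tau}\Delta f(X_t,A_t)\le\langle x^{\pi'},(\Delta f)_+\rangle\le C\|f\|_x .$$
Take the infimum over $f$. ∎

## B Proof of Lemma 2

Let $I_u(v)=\sum_{s,a}y^u(s,a)Q(v\mid s,a)$ and $w_u=\sum_vW_{uv}$. Taking indicator functions in (1) gives
$$I_u(v)=y^u(v)+W_{uv}\quad(v\ne u),\qquad y^u(u)=I_u(u)+w_u.\tag{4}$$
Summing (1) over $u$ and using the balance of $x$ gives
$$\sum_uW_{uv}=w_v.\tag{5}$$

Consider the Markov chain of (state, anchor) pairs, recorded after any move of the anchor. By (4) and (5), the measure $\nu(s,u)=y^u(s)$ is invariant for it. In particular the chain stays in the support of $\nu$, so Algorithm 1 is well defined.

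**Counts in an episode.** The expected numbers of visits to pairs in one episode form the least nonnegative vector that agrees with $\nu$ at $\bot$ and satisfies the invariance equations elsewhere. They are therefore at most $\nu$. Hence $x^\pi\le x$, and the episode ends almost surely.

The episode arrives at $\bot$ carrying anchor $u$ with probability at most $I_u(\bot)$. Both these probabilities and the numbers $I_u(\bot)$ sum to one, so they are equal. Applying step 3 at this final arrival has two consequences:

- The anchor again has law $y^u(\bot)$.
- The anchor moves to $\bot$ at that step with probability $\sum_uW_{u\bot}=w_\bot$.

We may therefore run episodes consecutively, carrying the anchor over, and each has the law of an episode of $\pi$.

**The anchor chain.** Just after the anchor moves to $u$, the pair is $(u,u)$. Consider the expected visits to the pairs $(s,u)$ before the next move, multiplied by $w_u$. They form the least nonnegative solution of a linear system that $y^u(\cdot)$ also solves, by (4). So they are at most $y^u(\cdot)$.

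The next move therefore occurs almost surely, and it goes to $v$ with probability at most $W_{uv}/w_u$. These bounds sum to one, so they are equalities. Thus the successive anchors form a Markov chain with transition probabilities $W_{uv}/w_u$.

Let $h(u)$ be the probability that this chain, started at $u$, is in $B$ before it is at $\bot$. If $w_u=0$, set $h(u)=\mathbf 1_B(u)$. Then $h(\bot)=0$, $h=1$ on $B$, and $\sum_vW_{uv}(h(v)-h(u))=0$ at every other $u$. Using (5),
$$\tfrac12\sum_{u,v}W_{uv}\bigl(h(u)-h(v)\bigr)^2
=\sum_u\bigl(1-h(u)\bigr)\sum_vW_{uv}\bigl(h(v)-h(u)\bigr)
=\sum_vW_{\bot v}h(v).\tag{6}$$

**Hitting $B$.** Call an episode *good* if it ends with the anchor moving to $\bot$, and the anchor then enters $B$ before returning to $\bot$. Each episode is good with probability $\sum_vW_{\bot v}h(v)$.

If episodes $e<e'$ are both good, then one of the episodes $e+1,\dots,e'$ visits $B$. Taking expectations over the first $N$ episodes gives
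$$Nq^\pi(B)\ge N\sum_vW_{\bot v}h(v)-1.$$
Divide by $N$, let $N\to\infty$, and apply (6). ∎

## C Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

Let $\sigma=\min_{i\ne j}(g_i+g_j)$. At each state, $\sigma$ equals one of these sums, and it is at most that sum everywhere. Hence $\Delta\sigma\le2c$.

Next, $m_i=(\sigma-2g_i)_+$. Indeed, where $g_i$ is a smallest member of the family, $\sigma=g_i+\min_{j\ne i}g_j$. Elsewhere $\sigma\le2g_i$ and both sides vanish.

If $m_i(s)=0$, then $\Delta m_i(s,a)\ge0$. If $m_i(s)>0$, then at $(s,a)$ we have
$$-\Delta m_i\le-\Delta(\sigma-2g_i)\le2c-\Delta\sigma .$$
At most one $m_i$ is positive at any state, and $2c-\Delta\sigma\ge0$. Therefore
$$\sum_i(\Delta m_i)_-\le2c-\Delta\sigma .$$
Pair this with $x$ and use $\langle x,\Delta\sigma\rangle=0$. ∎

### C.2 Proof of Lemma 4

Note that $\langle x,c\rangle\ge\langle x,\Delta\phi_\bot\rangle=0$, and that $D(u,v)>0$ for $u\ne v$.

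**Step 1: the functions $\psi_{uv}$.** For $0\le i<L$, let $R_i$ contain $\bot$ and contain each state of $\mathcal S$ with probability $2^{-i-1}$. All choices are independent. Let $R_L=\{\bot\}$.

For $0\le i<j\le L$, consider the family of functions $\phi_u+\phi_v$ indexed by $(u,v)\in R_i\times R_j$. For $u\ne v$, let $m^{ij}_{uv}$ be the margin of $(u,v)$ as in Lemma 3, or zero if $(u,v)\notin R_i\times R_j$. Let $\bar m^{ij}_{uv}$ be its expectation.

Every member of the family has drift at most $2c$. Lemma 3 and convexity of the seminorm give
$$\sum_{u\ne v}\|\bar m^{ij}_{uv}\|_x\le4\langle x,c\rangle .$$
(A family with one member consists of $(\bot,\bot)$ and contributes nothing.) Also $\bar m^{ij}_{uv}(\bot)=0$, because the member $(\bot,\bot)$ vanishes at $\bot$. Define
$$\psi_{uv}=\frac{180}{D(u,v)}\sum_{i<j}\frac{\bar m^{ij}_{uv}}{j-i}.$$
Since $\sum_{i<j}1/(j-i)\le L(1+\log L)$, these functions satisfy the cost bound of the lemma. It remains to construct $J_s$ satisfying (2).

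**Step 2: the margins at a state.** Fix $s\in\mathcal S$. Order the states $u\in\mathcal S$ by increasing $\phi_u(s)$, so that $s$ comes first. For $i<L$, let $N_i$ consist of the first $2^i$ states, and let $N_L=\{\bot\}$. Let $\mu_i$ be the uniform distribution on $N_i$. Put
$$r_i=\min\Bigl\{\max_{u\in N_i}\phi_u(s),\ \phi_\bot(s)\Bigr\},\qquad t_i=r_{i+1}-r_i\ \ (i<L),\qquad t_L=\infty .$$
Then $0=r_0<r_1\le\dots\le r_L=\phi_\bot(s)$. If $t_i>0$, every $u\in N_i$ has $\phi_u(s)\le r_i$.

Let $i<L$, $t_i>0$ and $u\in N_i$, and write $p=2^{-i-1}$. Consider the event that $u$ is the only member of $R_i$ among the first $\min(2^{i+1},n)$ states. Its probability is at least
$$p(1-p)^{1/p-1}\ge\frac{\mu_i(u)}{2e}.$$
On this event every other $w\in R_i$, including $\bot$, has $\phi_w(s)\ge r_{i+1}\ge\phi_u(s)+t_i$. For $i=L$, the set $R_L$ has no other member.

Suppose these events occur for $u$ at level $i$ and for $v$ at level $j$. Then the pair $(u,v)$ beats every other pair at $s$ by at least $\min(t_i,t_j)$. The levels are independent, so for $u\ne v$,
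$$\bar m^{ij}_{uv}(s)\ge\frac{\mu_i(u)\mu_j(v)}{4e^2}\min(t_i,t_j).\tag{7}$$
Whenever the right side is positive, we also have
$$D(u,v)\le\phi_u(s)+\phi_v(s)\le2r_j.\tag{8}$$

**Step 3: the waypoints.** Draw $\theta$ uniformly from $(0,1)$ and consider the radii $\rho_b=2^{-b-\theta}r_L$ for $b=0,1,2,\dots$. The expected number of radii in a set $I\subseteq(0,r_L)$ is $\int_I d\rho/(\rho\log2)$.

Select each level $i<L$ for which $[r_i,r_{i+1})$ contains a radius, and also select level $L$. Level $0$ is always selected. At each selected level $i$, draw an independent waypoint from $\mu_i$. In increasing order of level, the waypoints run from $s$ to $\bot$.

Give the hop from level $i$ to the next selected level $j$ the length $j-i$, and discard hops whose endpoints coincide. Let $J_s(u,v,\ell)$ be the expected number of hops from $u$ to $v$ of length $\ell$. The first two conditions of (2) hold by telescoping.

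Suppose $i<j$ are consecutive selected levels.

- If $j<L$, some radius $\rho$ satisfies $\rho\in[r_i,r_{i+1})$ and $2\rho\in[r_j,r_{j+1})$.
- If $j=L$, the largest radius lies in $[r_i,r_{i+1})\cap[r_L/2,r_L)$.

In both cases a radius falls in a fixed interval of length at most $\min(t_i,t_j)$, all of whose points are at least $r_j/2$. This has probability at most
$$\frac{2\min(t_i,t_j)}{r_j\log2}\le\frac{3\min(t_i,t_j)}{r_j}.$$
By (7) and (8), the probability of a hop from $u$ at level $i$ to $v\neq u$ at level $j$ is at most
$$\frac{3\mu_i(u)\mu_j(v)\min(t_i,t_j)}{r_j}\le\frac{24e^2\,\bar m^{ij}_{uv}(s)}{D(u,v)}\le\frac{180\,\bar m^{ij}_{uv}(s)}{D(u,v)}.$$
Dividing by $j-i$ and summing over $i<j$ gives $\sum_\ell J_s(u,v,\ell)/\ell\le\psi_{uv}(s)$. This completes (2). ∎

## D Proofs of Lemma 5 and Theorem 1

**Feasibility.** Let $\mathcal W$ be the set of matrices $W$ that occur in decompositions of $x$. It is a polytope: it is bounded by (4), and it contains $W=0$, obtained from $y^\bot=x$.

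Let $\mathcal Z$ be the set of arrays $(Z_{uw})_{u\ne w}$ for which some waypoint scheme and some $z\ge0$ satisfy (3) with $Z_{uw}$ in place of $\alpha W_{uw}$. It is an upward closed polyhedron. It is nonempty, since each $s$ may hop directly to $\bot$.

Suppose the program is infeasible. Then $\mathcal Z$ and $\alpha\mathcal W$ are disjoint, so there are prices $(p_{uw})_{u\ne w}$ with
$$\inf_{Z\in\mathcal Z}\langle p,Z\rangle>\alpha\max_{W\in\mathcal W}\langle p,W\rangle.\tag{9}$$
Upward closure forces $p\ge0$. Adding a small constant to all prices does not decrease the left side and changes the right side continuously. We may therefore assume $p_{uw}>0$ for $u\ne w$. Put $p_{uu}=0$.

The constraints (1) are equivalent to $\sum_uy^u=x$ together with $W_{uv}=\langle y^u,\Delta\mathbf 1_v\rangle$ for $v\ne u$. Give these constraints multipliers $c(s,a)$ and $\phi_u(v)$, and set $\phi_u(u)=0$. Linear programming duality yields $c$ and $\phi$ with
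$$\phi_u(v)\ge p_{uv},\qquad\Delta\phi_u\le c,\qquad\langle x,c\rangle=\max_{W\in\mathcal W}\langle p,W\rangle .$$

Take the waypoint scheme of Lemma 4. For each pair $(u,v)$, set $z_{uvw}=\|\psi_{uv}\|_x$ at one state $w$ attaining $D(u,v)$, and $z_{uvw}=0$ elsewhere. The array $Z_{uw}=\sum_v(z_{uvw}+z_{vuw})$ belongs to $\mathcal Z$, and
$$\langle p,Z\rangle=\sum_{u,v,w}z_{uvw}(p_{uw}+p_{vw})\le\sum_{u\ne v}D(u,v)\|\psi_{uv}\|_x\le\alpha\langle x,c\rangle .$$
This contradicts (9).

**The guarantee.** Fix a solution and a region $B$, and take $h$ from Lemma 2. Define
$$f=L\sum_{u\ne v}\bigl(h(u)-h(v)\bigr)^2\psi_{uv}.$$
Then $f(\bot)=0$. For $s\in B$, conditions (2) and the Cauchy–Schwarz inequality give
$$1=\Bigl(\sum_{u,v,\ell}J_s(u,v,\ell)\bigl(h(u)-h(v)\bigr)\Bigr)^2
\le L\sum_{u,v,\ell}\frac{J_s(u,v,\ell)}\ell\bigl(h(u)-h(v)\bigr)^2\le f(s).$$
So $\kappa_x(B)\le\|f\|_x$. By the triangle inequality for the seminorm, then (3), then Lemma 2,
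$$\begin{aligned}
\|f\|_x&\le L\sum_{u,v,w}z_{uvw}\bigl(h(u)-h(v)\bigr)^2\\
&\le2L\sum_{u,v,w}z_{uvw}\Bigl[\bigl(h(u)-h(w)\bigr)^2+\bigl(h(v)-h(w)\bigr)^2\Bigr]\\
&\le2L\alpha\sum_{u,w}W_{uw}\bigl(h(u)-h(w)\bigr)^2\ \le\ 4L\alpha\,q^\pi(B).
\end{aligned}$$
This proves Lemma 5. ∎

**Proof of Theorem 1.** Lemma 2 gives $x^\pi\le x$. In the discounted model both measures have mass $1/(1-\gamma)$ on $\mathcal S\times\mathcal A$, so $x^\pi=x$. In particular $d_x(B)\le d^\pi(B)$.

If $x^{\pi'}\le Cx$, Lemmas 1 and 5 give
$$q^{\pi'}(B)\le C\kappa_x(B)\le C\Lambda\,q^\pi(B).$$
Taking $C=1$ and the supremum over $\pi'$ gives $d^\pi(B)\le d_x(B)+\log\Lambda$. ∎

## E Proofs of Corollaries 1 and 2

### E.1 Proof of Corollary 1

Let $x=x^\beta$ and $X(s,a,s')=x(s,a)Q(s'\mid s,a)$. Let $\hat X$ be the average transition counts in the data, with marginal $\hat x$ and kernel $\hat Q=\hat X/\hat x$, chosen arbitrarily where $\hat x=0$. Each episode is a closed walk through $\bot$, so $\hat x$ is balanced for $\hat Q$. Put $\varepsilon=\|\hat X-X\|_1$.

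There are at most $n(n+1)|\mathcal A|$ random counts per episode. They sum to a geometric variable $T$ with $\mathbb ET^2\le2/(1-\gamma)^2$. By Cauchy–Schwarz,
$$\mathbb E\varepsilon\le\sqrt{\frac{n(n+1)|\mathcal A|\,\mathbb ET^2}N}\le\frac{2n}{1-\gamma}\sqrt{\frac{|\mathcal A|}N}.$$

For any kernel, $(\Delta f_+)_-\le(\Delta f)_-$ pointwise. The seminorm is also unchanged by negation and by adding constants. So clipping $f$ to $[0,1]$ does not increase it, and the infimum defining $\kappa$ may be taken over $[0,1]$-valued functions. For such functions the formula
$$\|f\|_x=\sum_{s,a}\Bigl(\sum_{s'}X(s,a,s')\bigl(f(s')-f(s)\bigr)\Bigr)_+$$
shows that the true and empirical seminorms differ by at most $\varepsilon$. By Lemma 5, $\hat\pi$ visits $B$ under $\hat Q$ with probability at least $(\kappa_x(B)-\varepsilon)/\Lambda$.

Couple the episodes of $\hat\pi$ under $\hat Q$ and $Q$, maximally at each step. Its expected counts under $\hat Q$ are at most $\hat x$, so the two episodes separate with probability at most
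$$\tfrac12\sum_{s,a,s'}\bigl|\hat X(s,a,s')-\hat x(s,a)Q(s'\mid s,a)\bigr|\le\tfrac12\bigl(\varepsilon+\|\hat x-x\|_1\bigr)\le\varepsilon .$$
Thus $q^{\hat\pi}(B)\ge\kappa_x(B)/\Lambda-2\varepsilon$. Apply Lemma 1. ∎

### E.2 Proof of Corollary 2

Maximize $\langle r,x\rangle+\Lambda^{-1}\sum_ib_i\,\nu_i(B_i)$ over balanced $x$, vectors $0\le y_i\le x$ and measures $\nu_i\ge0$ on $B_i$, subject to
$$\langle y_i,\Delta f\rangle=\sum_{v\in B_i}\nu_i(v)\bigl(f(v)-f(\bot)\bigr)\quad\text{for all }f.$$
This is a linear program of polynomial size. Every policy $\pi'$ gives a feasible point with $\nu_i(B_i)=q^{\pi'}(B_i)$. Take $y_i$ to be its expected counts before hitting $B_i$, and $\nu_i(v)$ the probability that it first enters $B_i$ at $v$.

Every feasible point satisfies $\nu_i(B_i)\le\kappa_x(B_i)$, because $\langle y_i,\Delta f\rangle\le\|f\|_x$. Apply Lemma 5 to an optimal $x$. The resulting policy has $x^\pi=x$, as in Theorem 1. ∎

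## F Proof of Theorem 2

We use the tree of Section 5. An *entry* to a node is an arrival from its parent, and the start counts as one entry to $s_0$. The depth evolves as a Markov chain that the policy cannot influence. Every policy is therefore absorbed in the same finite expected time. We first work without discounting.

### F.1 Each leaf is easy on its own

Under any policy, one entry to an internal node produces $2m+1$ visits to it in expectation. Under the uniform policy it produces one expected entry to each child. So every node has one expected entry.

Fix a leaf $g$. At proper ancestors of $g$, let $\pi_g$ choose the half containing $g$ until $g$ is hit, and the other half afterward. Everywhere else let it act uniformly.

Before hitting $g$, its moves along the path from $s_0$ to $g$ go down with probability $2/3$ and up with probability $1/3$. Such a walk ever goes above its starting point with probability at most $1/2$. So $\pi_g$ hits $g$ with probability at least $1/2$, and each node on the path has at most $2$ expected entries.

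A visit to a node enters any given child with probability at most $2/(2m+1)$. So each child off the path has at most $4$ expected entries, as does every node below it. All expected state-action counts in the tree are therefore at most $4$ times those of the uniform policy. At the sink, the ratio of the discounted counts tends to $1$ as $\gamma\to1$.

For $\gamma$ close enough to one we thus have $x^{\pi_g}\le5x$ and $q^{\pi_g}(\{g\})\ge1/3$ for all leaves $g$. The vector $(5x-x^{\pi_g})/4$ is balanced, so some policy has it as its successor measure. Running that policy with probability $4/5$ and $\pi_g$ with probability $1/5$ gives successor measure exactly $x$. Hence $d_x(\{g\})\le\log15$.

### F.2 No policy reaches many leaves

We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). For $m$ i.i.d. samples, the empirical distribution function is farther than $t$ from the true one in supremum norm with probability at most $2e^{-2mt^2}$. The expected distance is therefore at most $\eta:=\sqrt{2/m}=k^{-2}$.

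It follows that i.i.d. random nondecreasing right-continuous functions $F_1,\dots,F_m:[0,\infty)\to[0,1]$ satisfy
$$\mathbb E\sup_t\Bigl|\frac1m\sum_{w=1}^mF_w(t)-\mathbb EF_1(t)\Bigr|\le\eta.\tag{10}$$
To see this, draw a point of $[0,\infty]$ with distribution function $F_w$ for each $w$. These points are i.i.d. with distribution function $\mathbb EF_1$, and (10) follows by Jensen's inequality conditionally on the $F_w$.

**Clocks.** Give each internal node $v$ a Poisson process $U_v$, and each node $w\ne s_0$ of the tree a Poisson process $V_w$. All are independent and have rate one. While the agent is at an internal node $v$, run $U_v$ at speed $1$, and run $V_w$ at speed $2$ for each child $w$ in the selected half. All other clocks are paused. The agent moves up if $U_v$ rings first, and to $w$ if $V_w$ rings first. By memorylessness this reproduces the dynamics under every policy.

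Let $T_v(j)$ be the time of the $j$th ring of $U_v$, with $T_v(0)=0$. If $v$ is entered $j$ times before absorption, then $U_v$ runs for a total time $T_v(j)$. This time splits as $\tau_0+\tau_1$ between the two actions, and a child $w$ in half $a$ is entered $V_w(2\tau_a)$ times.

Define random nondecreasing functions from the leaves upward. For a leaf, let $G_v(j)=\mathbf 1\{j\ge1\}$. Put $F_w(t)=G_w(V_w(t))$, and for an internal node let
$$G_v(j)=\sup_{\substack{\tau_0,\tau_1\ge0\\ \tau_0+\tau_1=T_v(j)}}\ \frac1{2m}\sum_{a\in\{0,1\}}\ \sum_{w\text{ in half }a}F_w(2\tau_a).$$
By induction, if $v$ is entered $j$ times, then the fraction of its leaves that are visited is at most $G_v(j)$. These functions do not depend on the policy. The functions $F_w$ of the children of $v$ are i.i.d. and independent of the clocks of $v$.

**The recursion.** We claim that a node $w$ at height $i$ satisfies
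$$\mathbb EF_w(t)\le1-e^{-t/(i+1)}+i\eta.\tag{11}$$
This is an equality for leaves. Let $v$ have height $i\ge1$ and assume (11) for its children. Apply (10) to each half, and use the concavity of $1-e^{-t/i}$ to bound the supremum over splits. This gives
$$\mathbb EG_v(j)\le1-\mathbb Ee^{-T_v(j)/i}+i\eta=1-\Bigl(\frac i{i+1}\Bigr)^j+i\eta.\tag{12}$$
Averaging over a Poisson variable $j$ of mean $t$ proves (11) for $v$.

The top node is entered once. By (12), every policy visits an expected fraction of at most $1/(k+1)+k\eta\le2/k$ of the leaves. Discounting only lowers hitting probabilities, so some leaf has $d^\pi(\{g\})\ge\log(k/2)$.

Finally, $\log n=\Theta(k\log k)$, so $\log k=\log\log n-\log\log\log n+O(1)$. ∎

## G Worked Example

Consider a corridor with states $0,1,\dots,n-1$ and deterministic moves left and right. State $0$ is absorbing, the start is $1$, and the goal is $g=n-1$. Let $x$ be the successor measure of the policy that walks to $g$ and then back to $0$. Then
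$$d_x(\{g\})=(n-2)\log(1/\gamma)\longrightarrow0\qquad\text{as }\gamma\to1.$$

In this limit, each state $1,\dots,n-2$ has count one for each action. The Markov policy with measure $x$ therefore tends to a simple random walk. That walk reaches $g$ before $0$ with probability $1/(n-1)$, so its distance tends to $\log(n-1)$.

The two policies earn the same return for every reward function. The first remembers which end of the corridor it came from, and this is the kind of information an anchor stores.
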